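# KERNEL BASED IDENTIFICATION OF STRUCTURED NONLINEAR SYSTEMS: FROM IDENTIFIABILITY TO UNIFORM CONVERGENCE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In (Hsu *et al.*, 2006), a kernel estimate of the static nonlinearities in a known linear interconnection was shown to converge uniformly, given persistent excitation and noise independent of the nonlinearity inputs. This paper obtains rates and admits feedback. As in that work, the nonlinearity inputs are measurable and there is no undermodelling. We show that the linear identifiability test implies an $L^2$ stability estimate for every nonlinear block, up to offsets that are invisible in steady state. This gives almost sure uniform error bounds whenever short windows of the nonlinearity inputs satisfy a conditional density condition. For noise with exponential tails, convergence requires this condition only at $n_L$ of the first $L$ instants, where $n_L/\log L\to\infty$. In closed loop, the noise must be a martingale difference sequence and a backward recursion is used. For Matérn kernels, a stable linear part, Gaussian noise, and any bounded control law with Gaussian dither, a block with $p_i$ inputs and Sobolev order $s_i$ is recovered at the rate $(\log L/L)^{1/2-p_i/(4s_i)}$. We prove that this rate is minimax.

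**Keywords:** nonlinear system identification, kernel, identifiability, closed loop, minimax rate

## 1. INTRODUCTION

Knowing how the components of a system are connected should reduce the amount of data needed to identify it. Ideally, each unknown component would be learned as quickly as if it had been removed and tested alone. We ask when this is possible for interconnections of known linear time-invariant (LTI) systems and unknown static maps.

Hsu, Vincent and Poolla gave a linear test for the identifiability of such an interconnection. Their main result (Hsu *et al.*, 2006, Theorem 6) is the almost sure uniform convergence of a kernel estimate. It provides no rate and requires a known bound on the norm of the true map. It also assumes that the noise is independent of the nonlinearity inputs, which generally fails under feedback. Persistence of excitation is a separate hypothesis, and the sufficient conditions given for it concern FIR output filters. The framework is developed further in (Hsu *et al.*, 2008; Vincent *et al.*, 2010; Novara *et al.*, 2011).

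Rates are known for particular structures, including additive models (Stone, 1985), block-oriented systems (Greblicki and Pawlak, 2008), and a nonlinearity followed by a filter (Linton and Mammen, 2008). For a directly observed function, uniform rates of kernel estimates under independent sampling appear in (Yang *et al.*, 2017; Salgia *et al.*, 2024). Mean square prediction bounds for dependent data are given in (Ziemann and Tu, 2022), and confidence bounds under adaptive sampling are studied in (Lattimore, 2023; Hu and Simchi-Levi, 2026). We are not aware of minimax rates for general interconnections. Here a single output may mix many blocks, so the output filter has no left inverse. A single input may also drive many blocks, so their inputs have no joint density over time.

We first show that the linear test yields an exact local formula for the second derivatives of each block, and hence a stability estimate with no loss of derivatives (Theorem 1). We then give an excitation condition that holds under dither (Theorem 2). The main result, Theorem 3, bounds the uniform error of each block in open and closed loop. Theorem 4 shows that the bound is optimal for Matérn kernels in Gaussian dithered experiments.

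### NOTATION

| | |
|---|---|
| $\mathcal L$, $\mathcal N$ | known LTI system, true nonlinearity |
| $m$, $p_i$, $p$ | number of blocks, number of inputs to block $i$, $\sum_i p_i$ |
| $\Omega^{[i]}\subseteq U^{[i]}\subseteq\mathbf R^{p_i}$ | sets on which block $i$ is identified and defined |
| $\Omega$, $U$ | products of these sets over $i$ |
| $K^{[i]}$, $\mathbb K^{[i]}$ | kernel on $U^{[i]}$ and its Reproducing Kernel Hilbert Space |
| $\mathbb K$ | $\bigoplus_i\mathbb K^{[i]}$, with norm $\Vert\cdot\Vert$ and inner product $\langle\cdot,\cdot\rangle$ |
| $\mathbb X$ | real block diagonal matrices with blocks of size $1\times p_i$ |
| $\zeta$ | unit delay |
| $c$, $C$ | positive constants, independent of $L$, that may change between occurrences |

A statement holds *eventually* if, with probability 1, it holds for all large $L$.

## 2. PROBLEM FORMULATION

We use the Linear Fractional Transformation (LFT) model structure

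$$\begin{bmatrix}y\\ z\end{bmatrix}=\begin{bmatrix}\mathcal L_{yu}&\mathcal L_{ye}&\mathcal L_{yw}\\ \mathcal L_{zu}&\mathcal L_{ze}&\mathcal L_{zw}\end{bmatrix}\begin{bmatrix}u\\ e\\ w\end{bmatrix},\qquad w_k^{[i]}=\mathcal N^{[i]}(z_k^{[i]})\in\mathbf R .$$

The signals $u$ and $y$ are recorded for $1\le k\le L$, and $e$ is noise. All LTI systems are real, causal, finite dimensional, and initially at rest.

Following (Hsu *et al.*, 2006), $z$ is called *measurable* if $[\mathcal L_{ze}\ \mathcal L_{zw}]=\Psi_M[\mathcal L_{ye}\ \mathcal L_{yw}]$ for some LTI system $\Psi_M$. Suppose that this holds and that $\mathcal L_{ye}$ is invertible. Put $H=\mathcal L_{ye}^{-1}\mathcal L_{yw}$ and $r=\mathcal L_{ye}^{-1}(y-\mathcal L_{yu}u)$. Then $\mathcal L_{zw}=\mathcal L_{ze}H$, and the model becomes

$$r_k=\Phi_k\mathcal N+e_k,\qquad z=\mathcal L_{zu}u+\mathcal L_{ze}r,\qquad\text{where }\ \Phi_kf=(Hf(z))_k. \tag{1}$$

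Thus $z=Gv$ with $G=[\mathcal L_{zu}\ \mathcal L_{ze}]$ and $v=(u,r)$. In the *co-measurable* case $\mathcal L_{ze}=\mathcal L_{zu}\Psi$, we may instead take $G=\mathcal L_{zu}$ and $v=u+\Psi r$. Either choice may be used below.

We consider two estimates. Both depend on a number $\ell=\ell_L$ specified in Section 3.

**Least squares.** Let

$$\hat{\mathcal N}=\arg\min_{f\in\mathbb K}\ \sum_{k=1}^L|r_k-\Phi_kf|^2+\ell\|f\|^2. \tag{2}$$

This is the penalized algorithm in (Hsu *et al.*, 2006), with the kernel dispersion function, weight $\beta=\ell/L$, and minimum norm interpolation. Their convergence theorem concerns its constrained form.

**Backward recursion.** Let $\alpha_k\in\{0,1\}$ be a known, possibly random, selection of instants. Put $n=n_L=\sum_{k\le L}\alpha_k$. For $n\ge1$, start from $\theta_{L+1}=0$ and let

$$\theta_k=\theta_{k+1}+\ell^{-1}\Phi_k^*(r_k-\Phi_k\theta_{k+1}),\qquad \check{\mathcal N}=\frac1n\sum_{k=1}^L\alpha_k\theta_k. \tag{3}$$

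The idea of reversing time to remove the bias caused by adaptive data is taken from (Deshpande *et al.*, 2018; Jain *et al.*, 2021), which treat finite dimensional models. Averaging of iterates is classical (Polyak and Juditsky, 1992).

## 3. ASSUMPTIONS

The following conditions are in force throughout.

**A.1** Each $\Omega^{[i]}$ is bounded, connected, and open. Each $U^{[i]}$ is open and contains all values of $z^{[i]}$.

**A.2** $\mathcal L$ is known, $z$ is measurable, $\mathcal L_{ye}$ has a causal inverse, and $H$ is stable.

**A.3** The maps $x\mapsto K^{[i]}_x=K^{[i]}(\cdot,x)$ from $U^{[i]}$ to $\mathbb K^{[i]}$ are bounded and Hölder continuous, and $\mathcal N\in\mathbb K$.

**A.4** There are a filtration $(\mathcal F_k)$ and $\mathcal F_{k+1}$-measurable vectors $\epsilon_k$ with $\mathbf E[\epsilon_k|\mathcal F_k]=0$, and one of the following holds.

- **(O)** *Open loop.* The signal $e$ is the output of a stable LTI system, possibly unknown, driven by $\epsilon$. The entire sequences $z$ and $\alpha$ are $\mathcal F_1$-measurable.
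- **(C)** *Closed loop.* We have $e=\epsilon$, and $z_k,\alpha_k$ are $\mathcal F_k$-measurable.

**A.5** For some $\sigma>0$, one of the following holds.

- **(E)** $\mathbf E[\exp(|\epsilon_k|/\sigma)|\mathcal F_k]\le2$, and $\ell_L=\log L$.
- **(M$_\nu$)** $\mathbf E[|\epsilon_k|^\nu|\mathcal F_k]\le\sigma^\nu$ for some $\nu\ge2$, and $\ell_L=L^{1/\nu}\log^2L$.

Case (O) includes filtered i.i.d. noise independent of $(z,\alpha)$. Neither estimate uses $\sigma$ or $\|\mathcal N\|$. By A.2 and A.3, there is a constant $\kappa$ with $\|\Phi_k\|\le\kappa$ for all $k$. We take $L$ so large that $\max(1,\kappa^2,\log L)\le\ell\le L$.

## 4. A MODULUS FOR THE KERNEL

Adding a constant vector $o\in\ker H(1)$ to $\mathcal N$ changes $H\mathcal N(z)$ only by an exponentially decaying transient. We therefore measure errors modulo these offsets. Let $O_i=\{o_i:o\in\ker H(1)\}$, which is either $\{0\}$ or $\mathbf R$, and put

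$$|f|_{i,q}=\min_{o\in O_i}\|f^{[i]}-o\|_{L^q(\Omega^{[i]})},\qquad q=2,\infty .$$

If $H(1)$ has full column rank, these are the ordinary norms. In all cases, if $f^{[i]}$ vanishes somewhere in $\Omega^{[i]}$, then $\sup_{\Omega^{[i]}}|f^{[i]}|\le2|f|_{i,\infty}$. One known value of each block thus removes the ambiguity.

**Definition 1.** The modulus of block $i$ is

$$\omega_i(\delta)=\delta+\sup\{|f|_{i,\infty}:\ \|f\|\le1,\ |f|_{i,2}\le\delta\}.$$

Moduli of this type govern estimation from direct observations (Donoho, 1994). Apart from $O_i$, this one depends only on $K^{[i]}$ and $\Omega^{[i]}$.

Let $\Lambda_i=\{K_x^{[i]}\}$ if $O_i=\{0\}$, and $\Lambda_i=\{(K_x^{[i]}-K_{x'}^{[i]})/2\}$ otherwise, where $x,x'$ range over $\Omega^{[i]}$. Regarding $\Lambda_i$ as a subset of $\mathbb K$, we have

$$|f|_{i,\infty}=\sup_{\lambda\in\Lambda_i}|\langle\lambda,f\rangle|\le\omega_i(\delta)\big(\|f\|+\delta^{-1}|f|_{i,2}\big). \tag{4}$$

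By A.1 and A.3, $\Lambda_i$ is bounded and contains an $L^{-3}$-net $\Lambda_i^L$ whose size is polynomial in $L$.

**Lemma 1.** We have $\omega_i(\delta)\to0$ as $\delta\to0$. Suppose that $\Omega^{[i]}$ has a Lipschitz boundary and that restriction maps $\mathbb K^{[i]}$ boundedly into the Sobolev space $W^{s_i,2}(\Omega^{[i]})$, where $s_i>p_i/2$. Then $\omega_i(\delta)\le C\delta^{1-p_i/(2s_i)}$ for $\delta\le1$.

*Proof.* The sets $\{K_x^{[i]}:x\in\Omega^{[i]}\}$ are totally bounded. Hence weakly convergent sequences in the unit ball of $\mathbb K$ converge uniformly on $\Omega$. If the first claim failed, weak compactness would give a continuous $f$ with $|f|_{i,2}=0<|f|_{i,\infty}$, which is impossible.

For the second claim, apply the Gagliardo–Nirenberg inequality

$$\|\phi\|_{L^\infty}\le C\|\phi\|_{L^2}^{1-p_i/(2s_i)}\|\phi\|_{W^{s_i,2}}^{p_i/(2s_i)}$$

to $\phi=f^{[i]}-o$, where $o$ attains $|f|_{i,2}$. This $o$ is zero or the mean of $f^{[i]}$, so $|o|\le C\|f\|$. ∎

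## 5. IDENTIFIABILITY

We take the linear test as our definition.

**Definition 2.** The LFT model structure is *identifiable* if $X\in\mathbb X$ and $HXG=0$ imply $X=0$.

For co-measurable $z$, this is the condition in (Hsu *et al.*, 2006, Theorem 3). If it fails, then $HXz=HXGv=0$ in every experiment, so no data distinguish $\mathcal N$ from $\mathcal N+X$.

Write $H=P(\zeta)/a(\zeta)$ and $G=Q(\zeta)/b(\zeta)$. Here $a,b$ are the scalar least common denominators, with $a(0)=b(0)=1$. Stability of $H$ gives $a(1)\ne0$. Let $t\ge1$ bound the degrees of $a,b,P,Q$, and put

$$T=(p+2)t+1,\qquad k_0=2t+1.$$

In this section $\xi=(\xi_{1-t},\dots,\xi_T)$ is a free variable. For block diagonal $f$, define

$$z_k(\xi)=\sum_{l=0}^tQ_l\xi_{k-l}\quad(1\le k\le T),\qquad Y_k^f=\sum_{j=0}^tP_jf(z_{k-j})\quad(t<k\le T).$$

The windows $Z=(z_1(\xi),\dots,z_T(\xi))$ form a subspace $\mathcal B\subseteq(\mathbf R^p)^T$, which we equip with its own Lebesgue measure. We regard $Y^f=(Y_k^f)_{t<k\le T}$ as a function of either $Z$ or $\xi$.

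**Lemma 2.** Let the structure be identifiable. Then every map $\xi\mapsto z_k^{[i]}(\xi)$ is onto. For each $i$ and each pair of coordinates $\mu,\mu'$ of $z^{[i]}$, there is a second order differential operator $D_{\mu\mu'}$ in $\xi$, with constant coefficients, such that

$$(\partial_\mu\partial_{\mu'}f^{[i]})\big(z_{k_0}^{[i]}(\xi)\big)=D_{\mu\mu'}Y^f(\xi) \tag{5}$$

for all smooth block diagonal $f$.

*Proof.* If the map were not onto, a nonzero row vector would annihilate the $i$th block of rows of $Q$. Placing it in block $i$ would give $0\neq X\in\mathbb X$ with $XG=0$, contrary to identifiability.

Define linear maps on $\mathbb X$ by $A_jX=(P_jXQ_{l-j})_{l=0}^{2t}$, where out of range coefficients are zero. Let $J_k\in\mathbb X$ be the Jacobian of $f$ at $z_k(\xi)$. The chain rule gives

$$\Big(\frac{\partial Y_k^f}{\partial\xi_{k-l}}\Big)_{l=0}^{2t}=\sum_{j=0}^tA_jJ_{k-j},\qquad t<k\le T. \tag{6}$$

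Put $A(\zeta)=\sum_jA_j\zeta^j$. The entries of $A(1)X$ are the coefficients of $PXQ=ab\,HXG$. Hence $A(1)$ is injective on the $p$-dimensional space $\mathbb X$.

Choose $p$ rows of $A$ that form a matrix $\tilde A$ with $\det\tilde A(1)\ne0$. Write $\det\tilde A=\zeta^{j_0}\pi(\zeta)$, where $\pi(0)\ne0$ and $j_0\le pt$. Expanding $\pi^{-1}\operatorname{adj}\tilde A$ and inserting zero columns gives a formal power series $R=\sum_{j\ge0}R_j\zeta^j$ with $RA=\zeta^{j_0}I$. This is a delayed left inverse in the sense of (Sain and Massey, 1969). It need not be stable.

Choose a direction $\eta$ in $\xi$-space, supported on the indices $t+1,\dots,k_0$, for which $z_{k_0}^{[i]}(\eta)$ is the $\mu$th unit vector. Put $\dot J_k=\partial_\eta J_k$ for $1\le k\le T$, and $\dot J_k=0$ for $k\le0$. By causality, both $\dot J_k$ and $(A\dot J)_k$ vanish for $k\le t$. Therefore

$$\dot J_{k_0}=\sum_{k=t+1}^{k_0+j_0}R_{k_0+j_0-k}\,(A\dot J)_k .$$

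Since $k_0+j_0\le T$, each $(A\dot J)_k$ in this finite sum is obtained by applying $\partial_\eta$ to the left side of (6). Entry $\mu'$ of block $i$ of $\dot J_{k_0}$ is the left side of (5). ∎

Formula (5) isolates one block and has two derivatives on each side. We now remove these derivatives.

**Definition 3.** A bounded, relatively open set $W\subset\mathcal B$ with $\overline W\subset U^T$ *covers* $\Omega$ if

1. $W$ meets $\Omega^T$, and
2. for each $i$ and each $x$ in the closure of $\Omega^{[i]}$, some window in $W$ has $z_{k_0}^{[i]}=x$.

The second condition concerns one block at a time. The windows need not explore the product $\Omega$.

**Theorem 1.** Let $W$ cover $\Omega$. The structure is identifiable if and only if there is a constant $C$ such that

$$\min_{o\in\ker H(1)}\ \sum_i\|f^{[i]}-o_i\|_{L^2(\Omega^{[i]})}\le C\,\|Y^f\|_{L^2(W)} \tag{7}$$

for all continuous block diagonal $f$ on $U$.

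*Proof.* If $HXG=0$ with $X\neq0$, then $f(z)=Xz$ violates (7).

Now assume identifiability. Both sides of (7) involve $f^{[i]}$ only on a compact subset of $U^{[i]}$, so by uniform approximation we may take $f$ to be polynomial. Write $\Upsilon=\|Y^f\|_{L^2(W)}$.

We use the duality argument familiar from Korn's inequality, in a form based on Bogovskii's theorem (Galdi, 2011, Section III.3): on a ball $B$, every $\phi\in C_c^\infty(B)$ with zero integral is the divergence of a field $F$ with entries in $C_c^\infty(B)$ and $\|F\|_{W^{j+1,2}}\le C_B\|\phi\|_{W^{j,2}}$ for $j=0,1$. In one dimension, $F$ is the primitive of $\phi$.

*Step 1: a local estimate.* Fix $i$ and a point of the closure of $\Omega^{[i]}$. By Lemma 2, there are linear coordinates $(x,x')$ on $\xi$-space with $x=z_{k_0}^{[i]}(\xi)$. By Definition 3, there are a ball $B$ centered at the given point and a ball $B'$ such that $B\times B'$ is mapped into $W$. The map $\xi\mapsto Z$ is linear and onto $\mathcal B$, so $\|Y^f\|_{L^2(B\times B')}\le C\Upsilon$. Fix $\chi\in C_c^\infty(B')$ with integral one.

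Let $\phi\in C_c^\infty(B)$ be orthogonal to the affine functions, and write $\phi=\operatorname{div}F$. Since $\int F_\mu=-\int x_\mu\phi=0$, Bogovskii's theorem applies again to each $F_\mu$. This gives

$$\phi=\sum_{\mu,\mu'}\partial_\mu\partial_{\mu'}F_{\mu\mu'},\qquad F_{\mu\mu'}\in C_c^\infty(B),\qquad \|F_{\mu\mu'}\|_{W^{2,2}}\le C\|\phi\|_{L^2}.$$

Integration by parts and (5) yield

$$\int_B\phi f^{[i]}=\sum_{\mu,\mu'}\int_{B\times B'}F_{\mu\mu'}(x)\,\chi(x')\,D_{\mu\mu'}Y^f\,dx\,dx'.$$

Moving $D_{\mu\mu'}$ onto $F_{\mu\mu'}\chi$ bounds the right side by $C\|\phi\|_{L^2}\Upsilon$. The admissible $\phi$ are dense in the orthogonal complement of the affine functions. Thus $f^{[i]}$ is within $C\Upsilon$ of an affine function in $L^2(B)$.

*Step 2: patching.* Finitely many such balls cover the closure of $\Omega^{[i]}$, and their intersection graph is connected. The affine functions of two intersecting balls differ by at most $C\Upsilon$ in $L^2$ of the intersection, and hence in their coefficients. It follows that there is a map $g(z)=Xz+o$, with $X\in\mathbb X$ and $o\in\mathbf R^m$, such that

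$$\sum_i\|f^{[i]}-g^{[i]}\|_{L^2(\Omega^{[i]})}\le C\Upsilon.$$

*Step 3: the affine part.* The set $W_0=W\cap\Omega^T$ is nonempty, bounded, and open in $\mathcal B$. Each linear map $Z\mapsto z_k^{[i]}$ is onto, so Step 2 gives $\|Y^{f-g}\|_{L^2(W_0)}\le C\Upsilon$. Hence $\|Y^g\|_{L^2(W_0)}\le C\Upsilon$.

Now $Y_k^g=(PXQ\xi)_k+P(1)o$. By identifiability, the linear map $(X,o)\mapsto Y^g|_{W_0}$ has null space $\{0\}\times\ker H(1)$. Its domain is finite dimensional, so $(X,o)$ is within $C\Upsilon$ of this null space. Together with Step 2, this proves (7). ∎

For example, the single-input single-output system $y=\sum_iH_i\mathcal N^{[i]}(G_iu)+e$ with scalar blocks satisfies (7) exactly when the products $H_iG_i$ are linearly independent. The stable filters $H_i$ may be IIR and may have zeros anywhere, including on the unit circle.

## 6. PERSISTENCE OF EXCITATION

We call $z$ *persistently exciting* if $\liminf_L L^{-1}\sum_{k\le L}|\Phi_kf|^2>0$ for every nonzero $f\in\mathbb K$. This is Definition 7 of (Hsu *et al.*, 2006), with the limit read as a lower limit. For rates we use a different condition, which requires randomness but allows excitation to be rare.

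Let $Z_k=(z_{k-T},\dots,z_{k-1})$, and let $\mathcal G_k$ be generated by $z_1,\dots,z_{k-1}$ and $\alpha_1,\dots,\alpha_k$. Since $z=Q\xi$ with $\xi=b^{-1}v$, we have $Z_k\in\mathcal B$.

**Definition 4.** The experiment *probes $\Omega$ at the instants $\alpha$* if there are a set $W$ covering $\Omega$, an integer $\tau\ge T$, and $c_0>0$ such that

$$\mathbf P(Z_{k+\tau}\in S\,|\,\mathcal G_k)\ge c_0\,\alpha_k\operatorname{vol}(S\cap W)$$

for all $k$ and all Borel sets $S\subseteq\mathcal B$.

No stationarity or mixing is required. Theorem 1 turns this condition into a conditional excitation bound, similar in spirit to the block martingale condition of (Simchowitz *et al.*, 2018).

**Lemma 3.** Let the structure be identifiable and let the experiment probe $\Omega$ at the instants $\alpha$. For every $i$ and every $\mathcal G_k$-measurable $g\in\mathbb K$,

$$\mathbf E\Big[\sum_{j=k}^{k+\tau-1}|\Phi_jg|^2\,\Big|\,\mathcal G_k\Big]\ge c\,\alpha_k|g|_{i,2}^2 .$$

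*Proof.* Since $aH=P$, each entry of $Y^g(Z_{k+\tau})$ is a fixed linear combination of the vectors $\Phi_jg$ with $k+\tau-T\le j<k+\tau$. The sum is therefore at least $c|Y^g(Z_{k+\tau})|^2$. Apply Definition 4 and (7). ∎

### 6.1 Examples of Probing Experiments

**Theorem 2.** Let the structure be identifiable, with $G$ stable, $U=\mathbf R^p$, and $0\in\Omega$. Suppose that, given $v_1,\dots,v_{k-1}$, the vector $v_k$ has a bounded second moment and a density bounded away from zero on each ball, uniformly in $k$ and in the past. Let $\xi=b^{-1}v$ and $x_k=(\xi_{k-t},\dots,\xi_{k-1})$, and set $\alpha_k=1$ exactly when $|x_k|\le1$.

Then the experiment probes $\Omega$ at these instants. Moreover, $n_L\ge cL$ eventually, and $\mathbf P(n_L<cL)\le C/L$.

*Proof.* Let $\tau=T+t$ and fix $R>0$. Given $v_1,\dots,v_{k-1}$, the relation $v=b\xi$ is a change of variables with unit Jacobian on the next $\tau$ samples. On $\{|x_k|\le R\}$, the conditional density of $(\xi_k,\dots,\xi_{k+\tau-1})$ is therefore uniformly bounded away from zero on each ball.

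The window $Z_{k+\tau}$ is the image of this vector under a fixed linear map onto $\mathcal B$. The inequality in Definition 4 follows for any ball $W\subset\mathcal B$ centered at zero. By Lemma 2, a large enough ball covers $\Omega$.

The martingale strong law gives $\sum_{k\le L}|v_k|\le CL$ eventually. By Chebyshev's inequality, this bound fails with probability $O(1/L)$. Since $b^{-1}$ is stable, the bound implies that $|x_k|\le R$ for at least half of the instants $k\le L$, for a suitable fixed $R$.

At each such instant, the density bound gives $\mathbf E[\alpha_{k+t}|v_1,\dots,v_{k-1}]\ge c$. The variables $\alpha_{k+t}-\mathbf E[\alpha_{k+t}|v_1,\dots,v_{k-1}]$ are bounded martingale differences along each residue class modulo $t$. Azuma's inequality now gives both claims about $n_L$. ∎

**Example 1** (dithered feedback). Let the structure be identifiable, with $G=[\mathcal L_{zu}\ \mathcal L_{ze}]$ stable, $\mathcal L_{ze}$ strictly causal, $U=\mathbf R^p$, and $0\in\Omega$. Let

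$$u_k=\varphi_k(u_1,y_1,\dots,u_{k-1},y_{k-1})+d_k,$$

where the $\varphi_k$ are arbitrary uniformly bounded measurable maps. Let $d$ and $e$ be independent i.i.d. centered Gaussian sequences with nonsingular covariances. The dither $d$ may be arbitrarily small.

Since $|\Phi_k\mathcal N|\le\kappa\|\mathcal N\|$, the conditional density of $v_k=(u_k,r_k)$ lies between $c\exp(-C|v|^2)$ and $C\exp(-c|v|^2)$. Theorem 2 applies, with constants uniform over $\|\mathcal N\|\le1$. Conditions (C) and (E) hold with $\mathcal F_k$ generated by $u_1,\dots,u_k$ and $r_1,\dots,r_{k-1}$.

**Example 2** (rare bursts). Let the structure be identifiable, with $\mathcal L_{ze}=0$, $G=\mathcal L_{zu}$, $U=\mathbf R^p$, and $0\in\Omega$. Let $u=b\xi$, where $\xi$ vanishes outside disjoint bursts of $T+t$ independent standard Gaussian samples at prescribed times. As in Theorem 2, the experiment probes $\Omega$ at the first instant of each burst. If $n_L=o(L)$, every nonzero $f\in\mathbb K$ with $f(0)=0$ violates persistence of excitation.

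## 7. CONVERGENCE PROPERTIES

We can now state the main result.

**Theorem 3.** Let A.1–A.5 hold.

1. Let the structure be identifiable and let the experiment probe $\Omega$ at the instants $\alpha$. Then, with probability 1, for all large $L$ with $n_L\ge1$ and all $i$,
$$|\check{\mathcal N}-\mathcal N|_{i,\infty}\le C\,(1+\|\mathcal N\|)\ \omega_i\big(\sqrt{\ell_L/n_L}\,\big). \tag{8}$$
Under (E), the probability that $n_L\ge1$ and (8) fails is at most $CL^{-2}$.

2. Suppose in addition that (O) or (M$_2$) holds. Then the almost sure bound (8) also holds for the least squares estimate $\hat{\mathcal N}$.

3. Suppose only that $U=\Omega$, that (O) or (M$_2$) holds, and that $z$ is almost surely persistently exciting. Then $\|\hat{\mathcal N}-\mathcal N\|_\infty\to0$ with probability 1.

The constant $C$ depends only on $\mathcal L$, $\Omega$, the kernels, the noise filter, $\sigma$, $\nu$, and $(W,\tau,c_0)$.

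By Lemma 1, the right side of (8) tends to zero whenever $n_L/\ell_L\to\infty$. Under (E) and the Sobolev condition of that lemma, it is then

$$O\Big(\big(\log L/n_L\big)^{\frac12-\frac{p_i}{4s_i}}\Big).$$

The exponent does not depend on the dynamics or on the other blocks, and one choice of $\ell$ serves all blocks. Part 3 is a compactness consequence of the same estimates. It gives the conclusion of (Hsu *et al.*, 2006, Theorem 6) for the penalized algorithm, with two noise moments instead of four, no known norm bound, and feedback allowed.

### 7.1 Proof of the Convergence Theorem

We first bound weighted sums of the noise. For $q=(q_k)_{k\le L}$, put

$$S(q)=1+\sum_k|q_k|^2+\ell\max_k|q_k|^2 .$$

**Lemma 4.** Fix $\gamma>0$. For each $L$, consider at most $L^\gamma$ sequences $q$ with $|q_k|\le L^\gamma$. Let $q_k$ be $\mathcal F_k$-measurable in case (C) and $\mathcal F_1$-measurable in case (O). Eventually, $\max_{k\le L}|e_k|\le CL$ and all these sequences satisfy

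$$\Big|\sum_kq_k^*e_k\Big|\le C\sqrt{\ell\,S(q)} .$$

Under (E), the failure probability is at most $CL^{-2}$.

*Proof.* In case (O), apply the adjoint of the noise filter to $q$. This preserves measurability and, by Young's inequality, increases $S(q)$ by at most a constant factor. We may therefore assume $e=\epsilon$. Put $\Delta=\ell/\log L$.

Under (E), put $\epsilon'=\epsilon$, and note that $\mathbf P(\max_{k\le L}|\epsilon_k|>L)\le2L\exp(-L/\sigma)$.

Under (M$_\nu$), we have $\sum_k\mathbf P(|\epsilon_k|>k^{1/\nu}\log k)<\infty$. Hence $\max_{k\le L}|\epsilon_k|\le\Delta\le L$ eventually. Let $\epsilon_k'$ be $\epsilon_k\mathbf 1\{|\epsilon_k|\le\Delta\}$ minus its conditional mean. That mean has norm at most $\sigma^\nu\Delta^{1-\nu}\le CL^{-1/2}$. Replacing $\epsilon$ by $\epsilon'$ thus eventually changes the weighted sum by at most $C\sqrt{S(q)}$.

In both cases, the inequality $\exp x\le1+x+\frac12x^2\exp|x|$ gives constants $c_1,C_1$ with

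$$\mathbf E[\exp(x^*\epsilon_k')|\mathcal F_k]\le\exp(C_1|x|^2)\qquad\text{for }|x|\le c_1/\Delta .$$

Fix $M\ge1$. Put $q_k^M=q_k\mathbf 1\{\ell|q_k|^2\le M\}$ and $\vartheta=c_1\log L/\sqrt{\ell M}$, so that $\vartheta|q_k^M|\le c_1/\Delta$. Markov's inequality for the associated exponential supermartingales gives

$$\Big|\sum_k(q_k^M)^*\epsilon_k'\Big|\le C_1\vartheta\sum_k|q_k^M|^2+\frac{\gamma'\log L}{\vartheta}$$

with probability at least $1-2L^{-\gamma'}$. If $S(q)\le M$, then $q^M=q$, and the right side is at most $C\sqrt{\ell M}$ because $\log L\le\ell$.

Take $\gamma'=\gamma+3$. Use a union bound over the sequences and over the $O(\log L)$ powers of two needed to cover the range of $S(q)$. Finally, choose $M\in[S(q),2S(q))$ and apply the Borel–Cantelli lemma. ∎

We next express (3) through weights that depend only on present and past values of $z$ and $\alpha$. Fix $\lambda\in\Lambda_i$. Starting from $h_0=0$, define

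$$g_k=h_{k-1}+\ell^{-1}\alpha_k\lambda,\qquad q_k=\Phi_kg_k,\qquad h_k=g_k-\ell^{-1}\Phi_k^*q_k. \tag{9}$$

Then $g_k$ is $\mathcal G_k$-measurable and $q_k$ has the measurability required in Lemma 4. Since $I-\ell^{-1}\Phi_k^*\Phi_k$ is a contraction, $\|h_k\|\le\|g_k\|\le CL$. Summing (9) gives

$$n\lambda=\ell h_L+\sum_k\Phi_k^*q_k. \tag{10}$$

By (3) and (9),

$$\langle h_{k-1},\theta_k\rangle+\ell^{-1}\alpha_k\langle\lambda,\theta_k\rangle=\langle g_k,\theta_k\rangle=\langle h_k,\theta_{k+1}\rangle+\ell^{-1}q_k^*r_k .$$

This telescopes to $n\langle\lambda,\check{\mathcal N}\rangle=\sum_kq_k^*r_k$. With (1) and (10), we obtain

$$n\langle\lambda,\check{\mathcal N}-\mathcal N\rangle=-\ell\langle h_L,\mathcal N\rangle+\sum_kq_k^*e_k. \tag{11}$$

Both terms are controlled by the energy

$$\mathcal E=n+\sum_{k\le L}|q_k|^2+\ell\max_{k\le L}\|g_k\|^2 .$$

**Lemma 5.** Under the hypotheses of Theorem 3(1), the following holds with probability at least $1-CL^{-2}$. If $n\ge1$, then for all $i$ and all $\lambda\in\Lambda_i^L$,

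$$\sqrt{\ell\mathcal E}\le Cn\,\omega_i\big(\sqrt{\ell/n}\,\big).$$

*Proof.* *Step 1: dissipation.* From (9) and $\kappa^2\le\ell$,

$$\ell\|g_k\|^2\le\ell\|h_{k-1}\|^2+2\alpha_k\langle\lambda,g_k\rangle,\qquad \ell\|h_k\|^2\le\ell\|g_k\|^2-|q_k|^2 .$$

Summing shows that $\sum_k|q_k|^2$ and $\ell\max_k\|g_k\|^2$ are each at most $2\sum_k\alpha_k|\langle\lambda,g_k\rangle|$. Thus

$$\mathcal E\le n+4\sum_k\alpha_k|\langle\lambda,g_k\rangle|. \tag{12}$$

*Step 2: excitation.* For $k\le L-\tau+1$, put

$$V_k=\alpha_k\sum_{j=k}^{k+\tau-1}|\Phi_jg_k|^2 .$$

By (9), $\|g_{j+1}-g_j\|\le C(1+|q_j|)$. Since $|\Phi_jg_k|\le|q_j|+\kappa\|g_j-g_k\|$, it follows that

$$V_k\le C\alpha_k\Big(1+\sum_{j=k}^{k+\tau-1}|q_j|^2\Big),\qquad\text{and so}\qquad\sum_kV_k\le C\mathcal E .$$

Fix $M\ge1$. The variable $V_k^M=V_k\mathbf 1\{\ell\|g_k\|^2\le M\}$ is $\mathcal G_{k+\tau}$-measurable and lies in $[0,R]$, where $R=\tau\kappa^2M/\ell$. As $\exp(-x)\le1-x/2$ on $[0,1]$,

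$$\mathbf E[\exp(-V_k^M/R)|\mathcal G_k]\le\exp\big(-\mathbf E[V_k^M|\mathcal G_k]/(2R)\big).$$

Apply Markov's inequality to the resulting supermartingale along each residue class modulo $\tau$. With probability at least $1-\tau L^{-\gamma'}$,

$$\sum_k\mathbf E[V_k^M|\mathcal G_k]\le2\sum_kV_k^M+2\tau R\gamma'\log L\le C(\mathcal E+M).$$

For $n\ge1$ we have $1\le\mathcal E\le CL^3$. With $\gamma'$ large enough, a union bound makes the last display valid for all $i$, all $\lambda\in\Lambda_i^L$, and all relevant powers of two $M$, with probability at least $1-CL^{-2}$.

Choose $M\in[\mathcal E,2\mathcal E)$. The indicators in $V_k^M$ are $\mathcal G_k$-measurable for each fixed $M$, and for this choice they all equal one. Lemma 3 therefore gives

$$\sum_{k\le L}\alpha_k|g_k|_{i,2}^2\le C\mathcal E. \tag{13}$$

Here the last $\tau-1$ terms have been included using $|g_k|_{i,2}^2\le C\|g_k\|^2\le C\mathcal E$.

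*Step 3: conclusion.* Put $\delta=\sqrt{\ell/n}$. By (4), (13), and the Cauchy–Schwarz inequality,

$$\sum_k\alpha_k|\langle\lambda,g_k\rangle|\le\omega_i(\delta)\Big(n\sqrt{\mathcal E/\ell}+\delta^{-1}\sqrt{Cn\mathcal E}\Big)\le C\omega_i(\delta)\,n\sqrt{\mathcal E/\ell}.$$

Also $n\le\sqrt{n\mathcal E}=\delta n\sqrt{\mathcal E/\ell}$ and $\delta\le\omega_i(\delta)$. Hence (12) gives $\mathcal E\le C\omega_i(\delta)\,n\sqrt{\mathcal E/\ell}$, which is the claim. ∎

*Proof of Theorem 3.* We first reduce to the nets. From (3), $\|\check{\mathcal N}\|\le\kappa\ell^{-1}\sum_k|r_k|$. Comparison with $f=0$ in (2) gives $\ell\|\hat{\mathcal N}\|^2\le\sum_k|r_k|^2$. When $\max_{k\le L}|e_k|\le CL$, both estimates thus have norm at most $C(1+\|\mathcal N\|)L^2$. Replacing $\Lambda_i$ by $\Lambda_i^L$ in (4) changes their errors by at most $C(1+\|\mathcal N\|)/L$. Terms of this size are absorbed in (8), because $L^{-1/2}\le\omega_i(\sqrt{\ell/n})$.

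*Part 1.* In (11), we have $\ell\|h_L\|\le\sqrt{\ell\mathcal E}$ and $S(q)\le C\mathcal E$. Lemma 4 gives

$$n|\langle\lambda,\check{\mathcal N}-\mathcal N\rangle|\le C(1+\|\mathcal N\|)\sqrt{\ell\mathcal E}$$

on the nets. Lemma 5 and the Borel–Cantelli lemma now give (8). Under (E), the failure probabilities in both lemmas are $O(L^{-2})$.

*A bound for least squares.* Put $\Sigma=\ell I+\sum_k\Phi_k^*\Phi_k$ and

$$\rho(\lambda)=\sup\{\langle\lambda,f\rangle:\langle f,\Sigma f\rangle\le\ell\}=\sqrt{\ell\langle\lambda,\Sigma^{-1}\lambda\rangle}.$$

With $\bar g=\Sigma^{-1}\lambda$ and $\bar q_k=\Phi_k\bar g$, the normal equations give

$$\langle\lambda,\hat{\mathcal N}-\mathcal N\rangle=-\ell\langle\bar g,\mathcal N\rangle+\sum_k\bar q_k^*e_k .$$

Moreover $\sum_k|\bar q_k|^2+\ell\|\bar g\|^2=\rho(\lambda)^2/\ell$, and in particular $\ell\|\bar g\|\le\rho(\lambda)$.

In case (O), Lemma 4 applies to $L\bar q$ and bounds the noise term by $C(\rho(\lambda)+L^{-1/2})$.

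In case (C) with (M$_2$), the series $\sum_{k\ge2}\Phi_k^*\epsilon_k/(\sqrt k\log k)$ is an $L^2$-bounded martingale in $\mathbb K$, so it converges almost surely. By Kronecker's lemma, $\|\sum_{k\le L}\Phi_k^*\epsilon_k\|\le\ell$ eventually. The noise term is then at most $\ell\|\bar g\|\le\rho(\lambda)$.

In either case, eventually,

$$|\langle\lambda,\hat{\mathcal N}-\mathcal N\rangle|\le C(1+\|\mathcal N\|)\big(\rho(\lambda)+L^{-1/2}\big) \tag{14}$$

on the nets. No excitation condition was used, and the same argument applies to nets of $\{K_x^{[i]}:x\in\Omega^{[i]}\}$.

*Part 2.* If $\langle f,\Sigma f\rangle\le\ell$, then (10) and the Cauchy–Schwarz inequality give

$$n\langle\lambda,f\rangle\le\Big(\ell\|h_L\|^2+\sum_k|q_k|^2\Big)^{1/2}\langle f,\Sigma f\rangle^{1/2}\le\sqrt{\ell\mathcal E}.$$

Thus $\rho(\lambda)\le\sqrt{\ell\mathcal E}/n$. Combine Lemma 5 with (14).

*Part 3.* By (14), it suffices to show that $\sup\{\|f\|_\infty:\langle f,\Sigma f\rangle\le\ell\}\to0$. Otherwise, along a subsequence, there are functions $f_L$ with

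$$\|f_L\|\le1,\qquad\|f_L\|_\infty\ge c,\qquad L^{-1}\sum_{k\le L}|\Phi_kf_L|^2\le\ell/L\to0 .$$

As in Lemma 1, a further subsequence converges uniformly on $\Omega$ to a nonzero $f\in\mathbb K$. Since $U=\Omega$ and $H$ is stable, $|\Phi_k(f-f_L)|\le C\|f-f_L\|_\infty$ for all $k$. Hence $\liminf_LL^{-1}\sum_{k\le L}|\Phi_kf|^2=0$, which contradicts persistence of excitation. ∎

### 7.2 Optimality of the Rate

**Theorem 4.** Fix any experiment of the form in Example 1. Let $\Omega^{[i]}$ have a Lipschitz boundary. Let $\mathbb K^{[i]}=W^{s_i,2}(\mathbf R^{p_i})$ with an equivalent norm and $s_i>p_i/2$, as for a Matérn kernel. Put $\psi_L=(\log L/L)^{1/2-p_i/(4s_i)}$. With $\ell=\log L$ and $\alpha$ as in Theorem 2, there are constants $c,C>0$ such that

$$\lim_{L\to\infty}\ \sup_{\|\mathcal N\|\le1}\mathbf P\big(|\check{\mathcal N}-\mathcal N|_{i,\infty}>C\psi_L\big)=0,$$

$$\liminf_{L\to\infty}\ \inf_{\tilde{\mathcal N}}\ \sup_{\|\mathcal N\|\le1}\mathbf P\big(|\tilde{\mathcal N}-\mathcal N|_{i,\infty}\ge c\psi_L\big)\ge\tfrac12 .$$

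The infimum is over all estimates based on $(u_k,y_k)_{k\le L}$.

*Proof.* The first statement follows from Lemma 1, Theorem 2, and Theorem 3(1), since their constants are uniform over $\|\mathcal N\|\le1$.

For the second, we use the standard reduction to testing (Tsybakov, 2009, Chapter 2). Fix a smooth $\phi$ supported in the unit ball, with $0\le\phi\le\phi(0)=1$. For small $h$, choose $M\ge ch^{-p_i}$ disjoint balls in $\Omega^{[i]}$ with radius $h$ and centers $x_j$. Let $f_j$ have $i$th block

$$c_2h^{s_i-p_i/2}\phi((x-x_j)/h)$$

and all other blocks zero. For a small constant $c_2$, we have $\|f_j\|\le1$. Also $|f_j-f_{j'}|_{i,\infty}=c_2h^{s_i-p_i/2}$ for $j\ne j'$.

Let $\mathbf P_j$ and $\mathbf P_0$ be the laws of the data under $f_j$ and $0$. Fix $k>t$ and condition on $v_1,\dots,v_{k-t-1}$. Then $z_k^{[i]}$ is a constant plus a fixed surjective linear function of $(v_{k-t},\dots,v_k)$. By Example 1, the density of this vector has a Gaussian upper bound. Hence $z_k^{[i]}$ has a density bounded uniformly in $k$ and $j$.

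The conditional law of $u_k$ given the past is the same under every hypothesis. The chain rule for relative entropy and the stability of $H$ give

$$\mathrm{KL}(\mathbf P_j\Vert\mathbf P_0)\le C\,\mathbf E_j\sum_{k\le L}|\Phi_kf_j|^2\le C\,\mathbf E_j\sum_{k\le L}|f_j(z_k)|^2\le Ch^{2s_i-p_i}(t+Lh^{p_i}).$$

Take $h=(c_3\log L/L)^{1/(2s_i)}$. For small $c_3$ and large $L$, the right side is at most $\frac14\log M$. By Fano's inequality, every test among the $f_j$ has maximal error probability at least $\frac34-\log2/\log M$. An estimate with error below half the separation identifies $j$, and the separation is a constant multiple of $\psi_L$. ∎

Theorem 4 includes the case $m=1$, $H=1$, $z=u$, in which the block is observed directly. Within Example 1, placing the block in an identifiable interconnection therefore leaves its minimax rate unchanged, apart from the offset ambiguity.

## 8. CONCLUSION

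For LFT model structures with a known linear part and measurable nonlinearity inputs, the linear identifiability test is equivalent to an $L^2$ stability estimate for all blocks, modulo steady state offsets. In probing experiments, this gives a uniform error bound for each block in terms of its own kernel. The bound is minimax for Matérn kernels in the Gaussian dithered experiments of Example 1. We have not shown that the rates under (M$_\nu$) are optimal, or that least squares attains the optimal rate in closed loop.
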